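# Exact Representation of Hamiltonian Maps by Symplectic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symplectic neural networks (SympNets) are known to approximate Hamiltonian maps and to represent the linear ones exactly. We prove that every smooth Hamiltonian map, on a compact set or on a torus, is exactly a SympNet with infinitely many layers whose sizes decay faster than any power of the layer index. One finite budget of weights therefore suffices for all accuracies. We also show that every such map on a compact set is the time-one map of a smooth Hamiltonian $\frac12\mu(t)|p|^2+V(t,q)$. We then determine the smallest budget for the time-$h$ flow of a non-separable Hamiltonian. It has order $h$ for ridge layers and order $h^{1/2}$ for layers depending on $p$ or $q$ alone, rising to $h^{1/3}$ for resonant Hamiltonians on a torus. On a cube we compute the sharp constant in the square-root law.

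**Keywords:** Symplectic Neural Networks; Hamiltonian Maps; Splitting Methods; Exact Controllability; Backward Error Analysis.

## 1. Introduction

A SympNet models a map of the phase space $x=(p,q)\in\mathbb R^{2n}$ by a composition
$$\Phi_k=\phi^{g_1}\circ\cdots\circ\phi^{g_k},\qquad \phi^g=\mathrm{id}+X_g,\qquad X_g=J\nabla g=(-\nabla_qg,\nabla_pg).\tag{1}$$
Each $g_i$ is chosen so that $\phi^{g_i}$ is its exact time-one flow, with the time step absorbed into $g_i$. The G-SympNets of Jin et al. (2020) use functions $T(p)$ and $V(q)$. The P- and R-SympNets of Tapley (2024) use ridge functions $\alpha(w^Tx)$.

Both families are dense among Hamiltonian maps, but density says nothing about the size of the layers. If their total size had to diverge as the error tends to zero, regularization would conflict with accuracy, and the Hamiltonian could not be read from an expansion in the layers. We determine how large the layers must be. Our contributions are the following.

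- Every smooth Hamiltonian map is exactly an infinite composition (1) with rapidly decaying layers, for either family (Theorem 1).
- Every smooth Hamiltonian map is the time-one map of a smooth, time-dependent, separable Hamiltonian. On compact sets the kinetic energy can be a time-dependent multiple of $|p|^2$ (Theorem 2).
- For the time-$h$ flow of a non-separable Hamiltonian, the least total weight has order $h$, $h^{1/2}$ or $h^{1/3}$, and we determine which case occurs (Theorem 3).
- The constant in the $h^{1/2}$ law is a weighted sum of singular values (Theorem 4).
- A G-SympNet whose weight has the optimal order determines the Hamiltonian through two terms of the Baker–Campbell–Hausdorff (BCH) series (Section 4).

### 1.1 Previous Work and Motivation

Turaev (2003) proved that compositions of Hénon-like maps are dense among symplectic maps. This result underlies the universality theorem of Jin et al. (2020). Berger and Turaev (2025) proved density of compositions of shears on tori and annuli. Feng et al. (2026) treat symplectic embeddings, and Kazandjian et al. (2025) study the related control problem for mechanical systems. These are all approximation theorems. The usual construction of a Poisson bracket, as in Berger and Turaev (2025), uses $4N$ factors of size $N^{-1/2}$, so its total weight diverges as the error tends to zero.

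Tapley (2024) proved that P-SympNets represent linear symplectic maps exactly. That paper also observed that G-SympNets trained on non-separable systems develop large layers that nearly cancel. It argued that this is unavoidable and that it prevents backward error analysis. In the same direction, Janik and Benner (2025) showed that their time-adaptive SympNets cannot approximate non-separable flows. We find that the total weight of a G-SympNet must indeed exceed that of a P-SympNet, by a factor of order $h^{-1/2}$. It nevertheless tends to zero with $h$, uniformly in the accuracy.

In geometric terms, we prove a Chow–Rashevskii theorem and a ball–box estimate (Nagel et al., 1985) for a group of Hamiltonian maps. In infinite dimensions, bracket conditions generally give only approximate controllability (Arguillère and Trélat, 2017). The exact theorem of Agrachev and Caponigro (2009) allows the vector fields to be multiplied by arbitrary functions, which would destroy symplecticity here. Cheng et al. (2026) use a closely related distance to measure the complexity of residual networks.

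Our proof combines the trigonometric brackets of Berger and Turaev (2025), the repeated correction by commutators used in the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006), and the frequency truncation of Moser (1966).

Sections 2–4 state the results. The longer proofs are in the appendices.

## 2. Representing a Hamiltonian Map

### 2.1 Layers and Weights

The domain $\Omega$ is either the cube $[-1,1]^{2n}$ or the torus $\mathbb R^{2n}/2\pi\mathbb Z^{2n}$. A dilation places any compact set inside the cube and preserves the form of the layers. We set $\Omega^+=[-2,2]^{2n}$ for the cube and $\Omega^+=\Omega$ for the torus. We write $\|\cdot\|_r$ for the norm of $C^r(\Omega)$ and $\{f,g\}=\nabla f^TJ\nabla g$. The notation $O(i^{-\infty})$ means $O(i^{-a})$ for every $a$.

A *Hamiltonian map* is the time-one map of a smooth time-dependent Hamiltonian whose solutions starting in $\Omega$ exist up to time one. On the torus all Hamiltonians are periodic, and we regard their flows as maps of $\mathbb R^{2n}$ with periodic displacement. A function is *separable* if it has the form $T(p)+V(q)$.

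**Definition 1 (Layers).** The *fixed-direction* class consists of the smooth functions $T(p)$ and $V(q)$. The *ridge* class consists of the smooth functions $\alpha(w^Tx)$. A *dictionary* is a subset of one class that contains $0$, is closed under $g\mapsto-g$, and is dense in that class, modulo constants, for $C^\infty$ convergence on compact sets.

On the cube, the polynomial ridge functions of all degrees form a dictionary. So do the layer Hamiltonians of G-SympNets of all widths with a smooth sigmoidal activation (Hornik, 1991; Jin et al., 2020).

**Definition 2 (Weight).** Put $|g|_r=\|\nabla g\|_{C^r(\Omega^+)}$. The *weight* of the network (1) is $W_r(\Phi_k)=\sum_i|g_i|_r$.

When $W_0\le1$, it bounds the distance that a data point travels through the network. The inverse of a network is a network of the same weight.

### 2.2 Exact Representation

Set $m=1$ for ridge layers, $m=2$ for fixed-direction layers on the cube, and $m=3$ for fixed-direction layers on the torus.

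**Theorem 1 (Representation property).** *Fix a dictionary and let $\phi$ be a Hamiltonian map. There are $g_1,g_2,\dots$ in the dictionary such that, for every $t\ge0$,*
$$|g_i|_t=O(i^{-\infty}),\qquad \|\phi^{g_1}\circ\cdots\circ\phi^{g_k}-\phi\|_t=O(k^{-\infty}).$$
*Moreover, for each $r\ge0$ there are $s,\delta_0,C>0$, depending only on $n$ and $r$, with the following property. If $\|\phi-\mathrm{id}\|_s\le\delta_0$, the layers can be chosen so that*
$$\sum_{i=1}^\infty|g_i|_r\le C\|\phi-\mathrm{id}\|_s^{1/m}.\tag{2}$$

The proof is in Appendix A. Higher accuracy is obtained by adding layers to a single network, without changing the existing ones. The proof also gives the following.

**Property 1 (Bounded gradients).** *Each derivative of $\phi^{g_i}\circ\cdots\circ\phi^{g_k}$ is bounded on $\Omega$, uniformly in $i\le k$. The Jacobians are symplectic, so their inverses are uniformly bounded too.*

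The layers decay fast enough to be joined into one smooth differential equation.

**Theorem 2 (Every Hamiltonian map has a separable generator).** *Let $\phi$ be a Hamiltonian map.*

*(i) On the torus, $\phi$ is the time-one map of a $C^\infty$ Hamiltonian $T(t,p)+V(t,q)$.*

*(ii) On the cube, there are $\mu\in C^\infty([0,1])$ and $V\in C^\infty([0,1]\times\mathbb R^n)$ such that $\phi$ is the time-one map of*
$$\dot q=\mu(t)\,p,\qquad \dot p=-\nabla_qV(t,q).\tag{3}$$

*In both cases the Hamiltonian vanishes to infinite order at $t=0$ and $t=1$.*

This is proved in Appendix B. The coefficients extend periodically in time, so the dynamics of $\phi$ on any invariant subset of the cube is exactly the period map of (3). For example, the Bernoulli diffeomorphism of the disc constructed by Katok (1979) is such a period map. Approximation alone does not give this conclusion, because ergodicity need not survive a perturbation.

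## 3. The Weight of a SympNet

Let $H$ be a smooth autonomous Hamiltonian with flow $\phi_h^H$. For a given dictionary, the least weight that allows arbitrary accuracy is
$$\mathcal W_r(h)=\lim_{\epsilon\downarrow0}\ \inf\{W_r(\Phi):\ \Phi\text{ is a finite network},\ \|\Phi-\phi_h^H\|_0\le\epsilon\}.$$

### 3.1 Backward Error Analysis

The first two BCH terms of (1) are
$$A=\sum_ig_i,\qquad B=\frac12\sum_{i<j}\{g_i,g_j\}.$$
The remainder is controlled by the weight, independently of the depth.

**Lemma 1.** *Let $h$ be small, $W=W_2(\Phi)\le1$ and $\|\Phi-\phi_h^H\|_0\le\epsilon$. Then*
$$\|X_A\|_0\le C(W^2+h+\epsilon),\qquad \|hX_H-X_A-X_B\|_0\le C(W^3+hW+h^2+\epsilon),$$
*where $C$ depends only on $H$ and $n$.*

*Proof.* Write $X_i=X_{g_i}$. The point entering layer $i$ lies in $\Omega^+$ and equals $x+\sum_{j>i}X_j(x)+O(W^2)$. Taylor's theorem gives
$$\Phi=\mathrm{id}+X_A+\sum_{i<j}DX_i\,X_j+O(W^3).$$
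Since $DX_i\,X_i=0$ and $DX_i\,X_j-DX_j\,X_i=X_{\{g_i,g_j\}}$, the sum equals $X_B+\frac12DX_A\,X_A$. Comparison with $\phi_h^H=\mathrm{id}+hX_H+O(h^2)$ gives the first bound. The second follows from the first and $\|DX_A\|_0\le CW$. ∎

### 3.2 The Exponents

On the torus, call $H$ *resonant* if it has a non-zero Fourier coefficient at some frequency $(\xi,\eta)$ with $\xi\ne0$, $\eta\ne0$ and $\xi\cdot\eta=0$.

**Theorem 3 (Weight law).** *Suppose that $H$ is not separable on $\Omega$. As $h\downarrow0$:*

*(i) For ridge layers, $\mathcal W_r(h)\asymp h$ for every $r\ge0$.*

*(ii) For fixed-direction layers on the cube, or on the torus with $H$ non-resonant, $\mathcal W_r(h)\asymp h^{1/2}$ for every $r\ge0$.*

*(iii) For fixed-direction layers on the torus with $H$ resonant, $\mathcal W_r(h)\asymp h^{1/3}$ for every $r\ge2$.*

*The lower bounds hold for every finite network with uniform error at most $ch$, where $c=c(H)>0$.*

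The proof is in Appendix C. In case (ii) the lower bound uses only the displacements of the layers. It therefore holds for networks of any width and depth, and with arbitrarily large derivatives.

### 3.3 The Constant

Let $\Omega$ be the cube. Fix an integer $\sigma>n/2+3$ and let $\mathcal H$ be the Sobolev space $H^\sigma([-2,2]^n)$. Write a fixed-direction network as a composition of Störmer–Verlet blocks
$$\phi^{T_i/2}\circ\phi^{V_i}\circ\phi^{T_i/2}.$$
This loses no generality, since $T_i$ or $V_i$ may vanish. The *length* of the network is
$$\ell=\sum_i\big(\|T_i\|_{\mathcal H}^2+\|V_i\|_{\mathcal H}^2\big)^{1/2}.$$
For $k$ blocks of equal norm, $\ell^2/k$ is the quadratic weight penalty. Define $\mathcal L(h)$ as we defined $\mathcal W_r(h)$, using $\ell$ and all smooth fixed-direction layers.

A kernel $\Psi(p,q)\in\mathcal H\otimes\mathcal H$ is a Hilbert–Schmidt operator, with singular values $s_1(\Psi)\ge s_2(\Psi)\ge\cdots$. Put
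$$E(H)=4\pi\inf\Big\{\sum_{j\ge1}\lceil j/2\rceil\,s_j(\Psi):\ H-\nabla_p\cdot\nabla_q\Psi\text{ is separable on }\Omega\Big\}.$$

**Theorem 4 (Sharp constant).** *For every smooth $H$, the quantity $E(H)$ is finite and*
$$\lim_{h\downarrow0}\frac{\mathcal L(h)^2}{h}=E(H).$$

The proof is in Appendix D. It adapts the Fourier solution of the isoperimetric problem in Brockett (1982). The partial sums of the layers of a nearly optimal network trace an almost closed loop in $\mathcal H\oplus\mathcal H$. The area enclosed by this loop produces the non-separable part of $H$. This accounts for the nearly cancelling layers observed by Tapley (2024).

## 4. Hamiltonian Regression with G-SympNets

The sum $A/h$ of the layers of a G-SympNet is separable, so it cannot approximate a non-separable $H$. One more BCH term repairs this.

**Corollary 1.** *Let $H$ be smooth and let $\Omega$ be the cube. There are $K,C$ such that the following holds for all small $h$ and all $0<\epsilon\le h^{3/2}$. Some finite G-SympNet approximates $\phi_h^H$ uniformly within $\epsilon$ and has $W_2\le K\sqrt h$. Every such network satisfies*
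$$\Big\|\nabla H-\frac1h\nabla\Big(\sum_ig_i+\frac12\sum_{i<j}\{g_i,g_j\}\Big)\Big\|_0\le C\sqrt h.$$

*Proof.* Truncate the network of Theorem 1 to obtain existence. The estimate is Lemma 1. ∎

## 5. Discussion and Conclusion

Ridge and fixed-direction layers represent the same Hamiltonian maps once summable infinite compositions are allowed. They differ in the weight that they need. Ridge layers generate a Hamiltonian through sums, while fixed-direction layers must generate its non-separable part through brackets.

Infinite depth is necessary in general. The $t$-jet at a point of a $k$-layer network is a polynomial function of $O(kt^n)$ numbers. The $t$-jets of Hamiltonian maps form a space whose dimension has order $t^{2n}$. A generic Hamiltonian map is therefore not a finite network.

Our results concern existence, and they do not show that training finds these networks. The constants depend on the dimension, and the degrees or widths of the layers may grow along the sequence. The coefficient $\mu$ that we construct in (3) changes sign. We do not know whether one can always take $\mu\equiv1$.

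## Appendix A. Proof of Theorem 1

Constants depend only on $n$ and on the subscripts shown. Put $d=4n+12$. We begin with some standard estimates.

**Lemma 2.** *Let $s\ge1$ and $N\ge1$.*

*(a) $\|u\|_1\le C_s(N\|u\|_0+N^{1-s}\|u\|_s)$.*

*(b) If $\|u\|_1\le1$, then $\|v\circ(\mathrm{id}+u)\|_s\le C_s(\|v\|_{C^s(\Omega^+)}+\|v\|_{C^1(\Omega^+)}\|u\|_s)$.*

*(c) Suppose that maps $\mathrm{id}+v_i$ of $\mathbb R^{2n}$ satisfy $S=\sum_i\|v_i\|_{C^s}\le K$. Their composition $\mathrm{id}+v$ satisfies*
$$\|v\|_{C^s}\le C_{s,K}S,\qquad \Big\|v-\sum_iv_i\Big\|_{C^{s-1}}\le C_{s,K}S^2.$$
*Changing the factors within these bounds changes $v$ in $C^{s-1}$ by at most $C_{s,K}$ times the sum of the $C^{s-1}$ changes.*

Parts (a) and (b) are the usual interpolation and composition inequalities (Hörmander, 1976, Appendix A). Part (c) follows from the chain rule, the discrete Gronwall inequality and induction on $s$. It also holds locally, with norms taken on a convex set containing the trajectories.

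We next approximate the displacement of a Hamiltonian map by a Hamiltonian vector field.

**Lemma 3.** *Let $\mathrm{id}+u$ be a Hamiltonian map. There is a series*
$$F=\sum_\omega c_\omega\cos(\omega\cdot x+\theta_\omega),\qquad \omega=(\xi,\eta)\in\mathbb Z^{2n}\setminus\{0\},$$
*such that*
$$\|u+X_F\|_0\le C\|u\|_1^2,\qquad 0\le c_\omega\le C_s|\omega|^{-s}\|u\|_s\quad\text{for all }s\ge0.$$
*On the cube, only frequencies with $\xi\cdot\eta$ odd occur.*

*Proof.* Put $v=Ju$, so that $u+X_F=J(\nabla F-v)$. Symplecticity gives
$$Dv-Dv^T=-Du^TJ\,Du.$$

On the torus, $u$ has mean zero, because Hamiltonian vector fields have mean zero and their flows preserve volume. Take $F=\Delta^{-1}\operatorname{div}v$. Then
$$v_a-\partial_aF=\sum_b\partial_b\Delta^{-1}(\partial_bv_a-\partial_av_b).$$
The operators $\partial_b\Delta^{-1}$ have integrable kernels, which gives the first bound. The second follows by integration by parts.

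On the cube take $F(x)=\int_0^1v(tx)\cdot x\,dt$. Then $\|F\|_s\le C_s\|u\|_s$ and
$$\nabla F(x)-v(x)=\int_0^1t\,(Dv^T-Dv)(tx)\,x\,dt.$$
Extend $F$ to a function supported in $(-3/2,3/2)^{2n}$, using an operator that is bounded in every $C^s$ (Stein, 1970, Chapter VI). Expand the extension in the orthogonal basis $e^{i\omega\cdot x}$ of $L^2((-\pi/2,\pi/2)^{2n})$ indexed by $\xi,\eta\in e_1+2\mathbb Z^n$, and take real parts. For these frequencies $\xi\cdot\eta$ is odd. Integration by parts bounds the coefficients. ∎

Each Fourier mode can be produced by a short network.

**Lemma 4.** *Let $f=c\cos(\omega\cdot x+\theta)$, where $\omega=(\xi,\eta)\in\mathbb Z^{2n}$, $1\le|\omega|\le N$ and $c\ge0$. Let $m\in\{1,2,3\}$ and suppose that $\tau=c^{1/m}N^2\le1$. Assume that $f$ is itself a layer Hamiltonian, or that the layers are fixed-direction and either $m=3$, or $m=2$ and $\xi\cdot\eta\ne0$.*

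*Then there is a network $\Gamma_f$ of at most $40$ sinusoidal layers, with amplitudes at most $c^{1/m}$ and frequencies at most $2|\omega|$, such that*
$$\sup_{\mathbb R^{2n}}|D^t(\Gamma_f-\mathrm{id}-X_f)|\le C_tN^{t-1}\tau^{m+1}\qquad(t\ge0).$$

*Proof.* If $f$ is a layer Hamiltonian, take $\Gamma_f=\phi^f$.

If $m=2$, then $\cos(\omega\cdot x+\theta)$ is a sum of two products of the form
$$\cos(\eta\cdot q+\alpha)\cos(\xi\cdot p+\beta)=\frac{\{\sin(\eta\cdot q+\alpha),\sin(\xi\cdot p+\beta)\}}{\xi\cdot\eta}.$$

If $m=3$ and $\xi\ne0$, choose $e=\pm e_j$ with $\xi\cdot e\ne0$ and $\xi\cdot(\eta-e)\ne0$. The mode is a sum of four products of the form
$$\cos(e\cdot q+\alpha)\cos((\eta-e)\cdot q+\beta)\cos(\xi\cdot p+\gamma).$$
Each such product equals
$$-\frac{\{\sin(e\cdot q+\alpha),\{\sin((\eta-e)\cdot q+\beta),\cos(\xi\cdot p+\gamma)\}\}}{(\xi\cdot e)\,(\xi\cdot(\eta-e))}.$$
In both cases the denominator is a non-zero integer, and we absorb it into one factor.

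With $[U,V]=U\circ V\circ U^{-1}\circ V^{-1}$, Taylor expansion gives
$$[\phi^{zf_1},\phi^{zf_2}]=\mathrm{id}+z^2X_{\{f_1,f_2\}}+O(z^3),$$
$$[\phi^{zf_1},[\phi^{zf_2},\phi^{zf_3}]]=\mathrm{id}+z^3X_{\{f_1,\{f_2,f_3\}\}}+O(z^4).$$
Let $\Gamma_f$ be the composition of the two or four corresponding commutators, with $z=c^{1/m}$.

In the variable $y=Nx$, its layers have Hamiltonians equal to $\tau$ times sinusoids of amplitude at most $1$ and frequency at most $2$. The Taylor remainder is therefore $O(\tau^{m+1})$ in every $C^t$, uniformly in the frequencies and phases. Returning to $x$ gives the estimate. ∎

We now perform one correction.

**Lemma 5.** *Let $\psi=\mathrm{id}+u$ be a Hamiltonian map with $\|u\|_1\le1$ and $\varepsilon=\|u\|_0\le N^{-d}$, where $N$ is sufficiently large in terms of $n$. There is a network $\Gamma$ of at most $CN^{2n}$ sinusoidal layers such that $\Gamma\circ\psi=\mathrm{id}+u'$ satisfies, for every $s\ge d$,*
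$$\|u'\|_0\le C_s\big(N^d\varepsilon^{4/3}+N^{d-s}\|u\|_s\big),\tag{4}$$
$$\|u'\|_s\le C_s\big(\|u\|_s+N^s\big).\tag{5}$$
*Its weights satisfy*
$$W_r(\Gamma)\le C_rN^{r+d}\varepsilon^{1/m},\qquad W_r(\Gamma)\le C_s\|u\|_s^{1/m}\quad\text{if }s\ge3(r+d).\tag{6}$$

*Proof.* Take $F$ from Lemma 3, and let $F_N$ be the sum of its modes with $|\omega|\le N$. Lemma 4 applies to each of these modes, since $c_\omega\le C\varepsilon$. Let $\Gamma$ be the composition of the resulting networks. Then
$$W_r(\Gamma)\le C_r\sum_{|\omega|\le N}|\omega|^{r+1}c_\omega^{1/m},$$
and the coefficient bounds of Lemma 3 give (6).

In the variable $y=Nx$, each $\Gamma_f$ is $\mathrm{id}+O(\tau^m)$ in every $C^t$. Moreover $\tau^m\le CN^6\varepsilon$ and $\tau^{m+1}\le CN^8\varepsilon^{4/3}$. Applying Lemma 2(c) in this variable gives
$$\|\Gamma-\mathrm{id}\|_{C^t}\le C_tN^{t-1}\quad(t\ge1),\qquad \|\Gamma-\mathrm{id}-X_{F_N}\|_{C^0}\le CN^d\varepsilon^{4/3}.\tag{7}$$
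Since $u'=u+(\Gamma-\mathrm{id})\circ\psi$, Lemma 2(b) proves (5).

For (4), write
$$u'=(u+X_F)-(X_F-X_{F_N})+(X_{F_N}\circ\psi-X_{F_N})+O(N^d\varepsilon^{4/3}).$$
By Lemma 2(a) and $\|u\|_1\le1$, the first term is bounded by
$$C\|u\|_1^2\le C_s(N^2\varepsilon^2+N^{1-s}\|u\|_s).$$
The second is bounded by $C_sN^{2n+1-s}\|u\|_s$, and the third by $CN^{2n+2}\varepsilon^2$. ∎

Call a network $\widetilde\Gamma$ a *$t$-replacement* of $\Gamma$ if $\|\widetilde\Gamma-\Gamma\|_{C^t(\Omega^+)}\le N^{-t}$. The proof shows that for such a network, (4) holds with an additional term $N^{-t}$, and (5) holds for $s\le t$.

**Lemma 6.** *Fix $r\ge0$, and put $M=30(r+d)$ and $s=20M$. Let $t_j\ge s$ be integers tending to infinity. Let $\psi_0=\mathrm{id}+u_0$ be a Hamiltonian map with $\delta=\|u_0\|_s>0$ sufficiently small in terms of $n$ and $r$. Put*
$$N_0=\delta^{-1/M},\qquad N_{j+1}=N_j^{6/5}.$$
*Define $\psi_{j+1}=\widetilde\Gamma_j\circ\psi_j=\mathrm{id}+u_{j+1}$, where $\widetilde\Gamma_j$ is any $t_j$-replacement of the network $\Gamma_j$ that Lemma 5 assigns to $(\psi_j,N_j)$.*

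*Then every step is defined. The errors $\varepsilon_j=\|u_j\|_0$ satisfy $\varepsilon_j\le N_j^{-M}$ and $\varepsilon_j=O(N_j^{-\infty})$.*

*Proof.* We first prove by induction that
$$\varepsilon_j\le N_j^{-M},\qquad \|u_j\|_s\le N_j^{5s/6+1}.$$
Both hold for $j=0$. Together with Lemma 2(a) they imply $\|u_j\|_1\le1$, so Lemma 5 applies. It gives
$$\varepsilon_{j+1}\le C_s\big(N_j^{d-4M/3}+N_j^{d+1-s/6}+N_j^{-s}\big)\le N_j^{-6M/5},$$
$$\|u_{j+1}\|_s\le C_sN_j^s\le N_{j+1}^{5s/6+1}.$$
Here we used $4M/3-6M/5=4(r+d)>d$ and took $N_0$ large. This completes the induction.

Now fix any $t\ge d$. For large $j$, estimate (5) holds with exponent $t$. The numbers $y_j=N_j^{-5t/6}\|u_j\|_t$ therefore satisfy
$$y_{j+1}\le C_t(N_j^{-t/6}y_j+1),$$
so they are bounded. By (4),
$$\varepsilon_{j+1}\le C_tN_j^d\varepsilon_j^{4/3}+O(N_j^{d-t/6}).$$
Suppose that $\varepsilon_j=O(N_j^{-a})$ for some $a\ge M$. Take $t\ge8a$ and use $d\le a/30$. This gives
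$$\varepsilon_{j+1}=O(N_j^{-13a/10})=O(N_{j+1}^{-13a/12}).$$
Repeating this improvement reaches every exponent. ∎

**Proof of Theorem 1.** First suppose that $\phi$ is close to the identity, and apply Lemma 6 with $\psi_0=\phi$ and $t_j=s+j$. At step $j$, replace the sinusoidal layers by dictionary layers. By density we can make this a $t_j$-replacement that changes each weight of order at most $t_j$ by at most $N_j^{-t_j}$.

The second bound in (6) gives $W_r(\widetilde\Gamma_0)\le C\delta^{1/m}$. Since $r+d\le M/(10m)$, the first bound gives
$$\sum_{j\ge1}W_r(\widetilde\Gamma_j)\le C\sum_{j\ge1}N_j^{-9M/(10m)}\le C\delta^{27/(25m)}\le C\delta^{1/m}.$$
It also gives $W_t(\widetilde\Gamma_j)=O(N_j^{-\infty})$ for every $t$.

Let $g_1,g_2,\dots$ be the layers of $\widetilde\Gamma_0^{-1},\widetilde\Gamma_1^{-1},\dots$, in that order. They satisfy (2). The first $j+1$ blocks contain $O(N_j^{2n})$ layers, so $|g_i|_t=O(i^{-\infty})$.

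Choose $k_0$ with $\sum_{i>k_0}|g_i|_0<1/4$. In the case of the cube, compositions of consecutive layers beyond $k_0$ keep $[-3/2,3/2]^{2n}$ inside $\Omega^+$. Lemma 2(c) bounds their derivatives there, and the first $k_0$ layers are fixed smooth maps. The same bound holds globally on the torus. This proves Property 1 and gives
$$\|\Phi_{k+1}-\Phi_k\|_t\le C|g_{k+1}|_t$$
with $C$ independent of $k$. Hence $\Phi_k$ converges in every $C^t$ at the stated rate. Its limit is $\phi$, because
$$\phi=\widetilde\Gamma_0^{-1}\circ\cdots\circ\widetilde\Gamma_j^{-1}\circ\psi_{j+1}$$
and $\psi_{j+1}\to\mathrm{id}$ uniformly.

Now let $\phi$ be arbitrary. In the case of the cube, cut off its Hamiltonian outside a neighbourhood of the trajectories from $\Omega$, and work on a larger cube containing the support in its interior. Subdividing time writes $\phi^{-1}$ as a finite composition of maps close to the identity. By the case just proved, applied after a dilation, each of them is a $C^\infty$ limit of finite networks. By density, their layers may be taken from the dictionary.

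There is therefore a finite network $\Theta$ for which $\|\Theta\circ\phi-\mathrm{id}\|_s\le\delta_0$. Represent $\Theta\circ\phi$ as above and put the layers of $\Theta^{-1}$ in front. ∎

## Appendix B. Proof of Theorem 2

Suppose that $\phi$ is represented by layers $g_i$ that decay rapidly in every derivative, uniformly on the whole space. We also allow *drifts* $g_i=a_i|p|^2/2$ with $a_i=O(i^{-\infty})$.

Choose smooth functions $\beta_i\ge0$ of integral one, supported in $(1/(i+1),1/i)$, with $|\beta_i^{(a)}|\le C_ai^{2a+2}$. The Hamiltonian
$$K(t,x)=\sum_i\beta_i(t)g_i(x)$$
is smooth and separable, and it vanishes to infinite order at both ends of $[0,1]$. Its flow from time $1/(k+1)$ to time $1$ is $\Phi_k$. Its time-one map is therefore $\phi$.

With Theorem 1 this proves (i). For (ii), we must represent $\phi$ using only drifts and sinusoidal *kicks* $V(q)$.

**Lemma 7.** *Let $g=a\cos(\xi\cdot p+\theta)$, with $a\ge0$ and $1\le|\xi|\le N$. Let $0<\lambda\le1$ and suppose that $\rho=(a|\xi|^2/\lambda)^{1/2}\le1$. For every integer $L\ge2$ there is a network of at most $C_L$ drifts and sinusoidal kicks with the following properties.*

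- *The drift coefficients have absolute value at most $C_L\lambda$.*
- *The kicks have amplitudes at most $C_L\rho$ and frequencies at most $C_LN/\lambda$.*
- *The network differs from $\phi^g$ by at most $C_{L,t}(N/\lambda)^t\rho^L$ in $C^t(\mathbb R^{2n})$, for every $t$.*

*Proof.* Put $P=\xi\cdot p$ and $Q=\xi\cdot q/\lambda$, so that $\{Q,P\}=|\xi|^2/\lambda\ge1$. Functions of $(P,Q)$ generate flows that act on one symplectic plane and fix its complement. Multiplying these Hamiltonians by $\{Q,P\}$, we may compute as if $(P,Q)$ were canonical. The target Hamiltonian then becomes $\rho^2\cos(P+\theta)$. A translation in $P$ removes $\theta$.

For integers $i\ne0$ and $j$, conjugating the kick $\cos(iQ+\alpha)$ by the drift with coefficient $\lambda j/i$ gives the ridge layer $\cos(iQ+jP+\alpha)$. Call these modes *available*. Each remaining non-constant mode $\cos(jP+\alpha)$ is a linear combination of two brackets of available modes, because
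$$\{\sin(Q+\alpha),\sin(Q+jP+\beta)\}=j\cos(Q+\alpha)\cos(Q+jP+\beta).$$

We construct the network by induction on $L$. Each available layer will be a positive power of $\rho$ times a fixed sinusoid. The empty network works for $L=2$.

Suppose that the error is $O(\rho^L)$. By the formal BCH formula, its leading term is $\rho^LX_f$ for a trigonometric polynomial $f(P,Q)$. Cancel the available modes of $f$ with layers of size $\rho^L$. Cancel its other modes with commutators of layers of sizes $\rho$ and $\rho^{L-1}$. The new error is $O(\rho^{L+1})$.

The construction in the variables $(P,Q)$ depends only on $L$, so Taylor's theorem gives uniform constants. Returning to $(p,q)$ costs a factor of at most $CN/\lambda$ for each derivative. ∎

**Proof of Theorem 2(ii).** Run the iteration of Lemma 6 with $m=2$ and $r=0$. If an error $\varepsilon_j$ vanishes, stop. Otherwise write
$$N=N_j,\qquad \varepsilon_j=N^{-\beta^2},\qquad \lambda=N^{-\beta}.$$
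We have $\beta\ge\sqrt M>21$.

Replace every $p$-dependent layer of $\Gamma_j$ using Lemma 7. Its amplitude is at most $C\varepsilon_j^{1/2}$, so $\rho\le N^{-\beta^2/6}$ for large $N$. If $L\ge t+1$, the error in $C^{t+1}$ for this layer is at most
$$C_{L,t+1}N^{(1+\beta)(t+1)-L\beta^2/6}\le C_{L,t+1}N^{-L}.$$

In the variable $y=Nx$, the $C^{t+1}$ norms of the displacements of the original layers have a sum bounded by $C_t$. By Lemma 2(c), the whole network changes by at most $C'_{L,t}N^{2n+t-L}$ in $C^t$. Taking $L=2n+2t+1$ gives a $t$-replacement as soon as $N$ exceeds a threshold depending only on $n$ and $t$.

Decrease the smallness threshold in Lemma 6 so that this applies with $t=s$ from the first step. Then let $t_j$ tend to infinity slowly enough that the replacement is valid at every step, and that the constants of Lemma 7 and $C_L^{t_j+2}$ are at most $N_j$.

Lemma 6 now gives $\varepsilon_j=O(N_j^{-\infty})$, which means that $\beta\to\infty$. Block $j$ has $O(N_j^{2n+1})$ layers. Its drift coefficients are $O(N_j^{1-\beta})$. For fixed $t$, the gradients of its new kicks have global $C^t$ norms of order at most
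$$N_j^{\,1+(1+\beta)(t+1)-\beta^2/6}.$$
Both bounds are $O(N_j^{-\infty})$. The original kicks satisfy (6), which holds globally for sinusoids.

The convergence and subdivision arguments in the proof of Theorem 1 now apply, since dilations preserve drifts and sinusoidal kicks. They give the required representation of $\phi$. ∎

## Appendix C. Proof of Theorem 3

**Upper bounds.** We have $\|\phi_h^H-\mathrm{id}\|_s=O(h)$ for every $s$. Thus (2) gives all the upper bounds except the one for non-resonant $H$ on the torus.

In that case, take the non-constant modes of $-hH$ with $|\omega|\le1/h$. Apply Lemma 4 to each of them with $m=2$ and $N=|\omega|$. The rapid decay of the Fourier coefficients ensures that $\tau\le1$ for small $h$. It also shows that the composition $\Gamma$ has weight $O(h^{1/2})$. By Lemmas 4 and 2(c),
$$\|\Gamma\circ\phi_h^H-\mathrm{id}\|_s=O(h^{3/2})\quad\text{for every }s.$$
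By (2) with $m=3$, this remainder has a representation of weight $O(h^{1/2})$. Finally, approximate the finitely many layers of $\Gamma^{-1}$ by dictionary layers, as closely as needed.

**Lower bound in (i).** We may assume that $W_0\le1$. Then $\|\Phi-\mathrm{id}\|_0\le W_0$, while $\|\phi_h^H-\mathrm{id}\|_0\asymp h$.

**Lower bound in (ii).** Since $H$ is not separable, some $\partial_{p_a}\partial_{q_b}H$ is not identically zero. Choose a smooth function $\chi$, compactly supported in the interior of $\Omega$, such that $\zeta=\partial_{p_a}\chi$ satisfies
$$\int_\Omega\zeta\,\partial_{q_b}H\ne0.$$

We may assume that $W_0$ is small. Put $\Theta_i=\phi^{g_{i+1}}\circ\cdots\circ\phi^{g_k}$. The $p_b$ component of $\Phi-\mathrm{id}$ is
$$-\sum_i(\partial_{q_b}g_i)\circ\Theta_i.$$
The map $\Theta_i$ preserves volume, and $\zeta\circ\Theta_i$ is supported in $\Omega$. Each $\partial_{q_b}g_i$ is independent of $p$. Therefore
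$$\int_\Omega(\zeta\circ\Theta_i)\,\big((\partial_{q_b}g_i)\circ\Theta_i\big)=\int_\Omega\zeta\,\partial_{q_b}g_i=0.$$
Since $|\zeta\circ\Theta_i-\zeta|\le CW_0$, summing over $i$ gives
$$\Big|\int_\Omega\zeta\,(\Phi-\mathrm{id})_{p_b}\Big|\le CW_0^2.$$
For $\phi_h^H$ the same integral has absolute value at least $c'h$. An error of at most $ch$, with $c$ small, thus forces $W_0\ge c''h^{1/2}$.

**Lower bound in (iii).** Let $(\xi,\eta)$ be a resonant frequency of $H$. The Fourier coefficient of $A$ at this frequency vanishes, because $A$ is separable. The coefficient of $\{V,T\}$ is a multiple of $(\xi\cdot\eta)\widehat T(\xi)\widehat V(\eta)$, so that of $B$ vanishes too. If $W_2\le1$, Lemma 1 gives
$$h\le C(W_2^3+hW_2+h^2+\epsilon).$$
For $\epsilon\le ch$, with $c$ and $h$ small, this implies $W_2\ge c'h^{1/3}$. ∎

## Appendix D. Proof of Theorem 4

For a closed Lipschitz loop $\gamma=(T,V)$ in $\mathcal H\oplus\mathcal H$, define $\Psi_\gamma=\oint dT\otimes V$.

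**Lemma 8.** *Every such loop satisfies*
$$\operatorname{length}(\gamma)^2\ge4\pi\sum_j\lceil j/2\rceil s_j(\Psi_\gamma).$$
*Every kernel for which this sum is finite equals $\Psi_\gamma$ for a loop attaining equality.*

*Proof.* Parameterize $\gamma$ at constant speed on $[0,2\pi]$. Let $a_\nu,b_\nu$ be the cosine and sine coefficients of $T$, and $a'_\nu,b'_\nu$ those of $V$. Let $E_\nu$ be the sum of their four squared norms. Then $\Psi_\gamma=\sum_{\nu\ge1}\Psi_\nu$, where
$$\Psi_\nu=\pi\nu\,(b_\nu\otimes a'_\nu-a_\nu\otimes b'_\nu).$$
Each $\Psi_\nu$ has rank at most two and trace norm at most $\pi\nu E_\nu/2$. By Parseval's identity,
$$\operatorname{length}(\gamma)^2=2\pi^2\sum_\nu\nu^2E_\nu\ge4\pi\sum_\nu\nu\|\Psi_\nu\|_{\rm tr}.$$
The theorem on best low-rank approximation in the trace norm gives
$$\sum_{j>2l}s_j(\Psi_\gamma)\le\sum_{\nu>l}\|\Psi_\nu\|_{\rm tr}.$$
Summing over $l\ge0$ proves the inequality.

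Conversely, let $\Psi=\sum_js_je_j\otimes f_j$ be a singular value decomposition. Put $\nu_j=\lceil j/2\rceil$ and $\rho_j^2=s_j/(\pi\nu_j)$, and set
$$T=\sum_j\rho_j\sin(\nu_jt+j\pi/2)\,e_j,\qquad V=\sum_j\rho_j\cos(\nu_jt+j\pi/2)\,f_j.$$
The functions $\cos(\nu_jt+j\pi/2)$ are orthogonal, so $\Psi_\gamma=\Psi$. The loop has constant speed and squared length $4\pi\sum_j\nu_js_j$. ∎

Associate to a network of blocks the polygon $\gamma$ that starts at $0$ and has edges $(T_i,V_i)$. Its length is $\ell$. The brackets within each symmetric block cancel, so
$$B=\frac12\int\{T+V,\ d(T+V)\}.\tag{8}$$
For a closed loop, integration by parts identifies the right-hand side with $\nabla_p\cdot\nabla_q\Psi_\gamma$.

**Lower bound.** Take a sequence $h\to0$ and networks with errors at most $h^2$ and $\ell/\sqrt h\to L<\infty$. Sobolev embedding gives $W_2\le C\ell=O(\sqrt h)$. By Lemma 1,
$$\|\nabla A\|_0=O(h),\qquad \|\nabla(H-A/h-B/h)\|_0\to0.\tag{9}$$

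Divide the polygons by $\sqrt h$ and parameterize them at constant speed on $[0,1]$. Along a subsequence, their derivatives converge weakly in $L^2([0,1];\mathcal H\oplus\mathcal H)$. The limit is the derivative of a Lipschitz path $\gamma$ of length at most $L$, starting at $0$.

Fix $x=(p,q)\in\Omega$. The curves $(\nabla T(p),\nabla V(q))$ in $\mathbb R^{2n}$ are uniformly Lipschitz. They converge uniformly, and their derivatives converge weakly. Hence $B(x)/h$ converges to the integral (8) along $\gamma$. Pointwise limits of separable functions are separable, so (9) shows that this integral differs from $H$ by a separable function.

By the first bound in (9), both components of $\gamma(1)$ are constant on $[-1,1]^n$. Such functions form a closed subspace of $\mathcal H$. Project both components of $\gamma$ onto its orthogonal complement. This closes the path without increasing its length or changing (8) on $\Omega$. Lemma 8 then gives $E(H)\le L^2$.

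Theorem 1 shows that $\mathcal L(h)=O(\sqrt h)$. Thus $E(H)$ is finite and $\liminf_{h\downarrow0}\mathcal L(h)^2/h\ge E(H)$.

**Upper bound.** Let $s$ be given by Theorem 1 for $r=\sigma$, and fix $\kappa>0$. By Lemma 8, there is a loop $\gamma$ of length less than $\sqrt{E(H)}+\kappa$ for which $H-\nabla_p\cdot\nabla_q\Psi_\gamma$ is separable on $\Omega$.

We first smooth this loop. Let $\chi$ be a smooth probability density with compact support in $(-1,1)^n$. For $0<\lambda<1$, put
$$S_\lambda f(y)=\int f((1-\lambda)y+\lambda z)\,\chi(z)\,dz.$$
This operator has norm at most $(1-\lambda)^{-n/2}$ on $\mathcal H$, and it maps $\mathcal H$ boundedly into every $C^t([-2,2]^n)$. On $[-1,1]^n$, the function $S_\lambda f$ depends only on the values of $f$ there. Consequently, on $\Omega$,
$$\nabla_p\cdot\nabla_q\Psi_{S_\lambda\gamma}=(1-\lambda)^2(S_\lambda\otimes S_\lambda)H+\text{a smooth separable function}.$$
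The first term on the right tends to $H$ in $C^{s+1}(\Omega)$ as $\lambda\to0$.

Choose $\lambda$ small and inscribe a sufficiently fine polygon in $S_\lambda\gamma$. We obtain a closed polygon with smooth edges $G_1,\dots,G_k$ and length less than $\sqrt{E(H)}+2\kappa$. For some smooth separable $G_0$, its integral (8) satisfies
$$\|H-G_0-B\|_{s+1}\le\kappa.$$

Let $\Phi_h$ be the network with blocks $hG_0,\sqrt h\,G_1,\dots,\sqrt h\,G_k$. Taylor expansion in $\sqrt h$ gives
$$\Phi_h=\mathrm{id}+hX_{G_0+B}+O(h^{3/2})$$
in every $C^t$ near $\Omega$. Therefore
$$\|\Phi_h^{-1}\circ\phi_h^H-\mathrm{id}\|_s\le C\kappa h+O(h^{3/2}),$$
with $C$ independent of $\kappa$.

For small $h$, estimate (2) represents this remainder with length at most $C\sqrt{\kappa h}$, after we subtract constants from the layer Hamiltonians. Appending its finite truncations to $\Phi_h$ gives
$$\limsup_{h\downarrow0}\frac{\mathcal L(h)}{\sqrt h}\le\sqrt{E(H)}+2\kappa+C\sqrt\kappa.$$
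Letting $\kappa\to0$ completes the proof. ∎
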